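\documentclass[10pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,booktabs}
\usepackage[paper=a4paper,margin=2.4cm]{geometry}

\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\va}{{\bf a}}
\newcommand{\vb}{{\bf b}}
\newcommand{\vn}{{\bf n}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sos}{\operatorname{sos}}
\newcommand{\MSR}{\operatorname{MSR}}
\newcommand{\BSR}{\operatorname{BSR}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\lev}{\operatorname{lev}}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{example}[Thm]{Example}

\begin{document}

\title{Multiquadratic SOS Rank and Augmented Zarankiewicz Numbers of Hypergraphs}
\author{Claude}
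\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multiquadratic form of order $k$ is quadratic in each of $k$ groups of variables. For $k\ge3$ groups of $n\ge2$ variables, we prove that the maximum sum-of-squares (SOS) rank is $(\sqrt2+o(1))\binom{n+1}{2}^{k/2}$ as $n+k\to\infty$. The classical upper and lower bounds differ by a factor exponential in $k$. In particular, the maximum SOS rank of a sum of squares of multiaffine polynomials in $k$ variables is $(\sqrt2+o(1))3^{k/2}$. In two ranges the maximum is attained asymptotically by augmented hypergraphs, that is, by squares of sums of monomials in which no monomial is used twice. The first range is fixed odd $k\ge3$ with $n\to\infty$, where the construction is explicit. The second is $k\to\infty$ with $n\le k^2$. Among the fixed orders $k\ge3$, hypergraphs with only 1-edges and 2-edges are asymptotically extremal exactly when $k=3$.

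\medskip
\noindent\textbf{Keywords.} Multiquadratic form, SOS rank, Pythagoras number, Segre variety, augmented Zarankiewicz number, hypergraph.

\medskip
\noindent\textbf{AMS subject classifications.} 11E25, 14P99, 05C35, 05C65, 05D40.
\end{abstract}

\section{Introduction}

Write $[n]=\{1,\dots,n\}$ and let $\vn=(n_1,\dots,n_k)$ with all $n_i\ge2$. Take $k$ groups of variables $\vx_i=(x_{i,1},\dots,x_{i,n_i})$. A \textbf{cell} is an element $\va$ of $[n_1]\times\dots\times[n_k]$, and its monomial is $\vx^{\va}=x_{1,a_1}\cdots x_{k,a_k}$. These monomials span the real multilinear forms. A real polynomial that is homogeneous of degree two in each group is a \textbf{multiquadratic form} of order $k$. The two spaces have dimensions
\[
N=\prod_{i=1}^k n_i\qquad\text{and}\qquad D=\prod_{i=1}^k\binom{n_i+1}{2}.
\]
If $P$ is a sum of squares of multilinear forms, its \textbf{SOS rank} $\sos(P)$ is the least number of squares needed. A representation with that many squares is \textbf{irreducible}. Let $\MSR(\vn)$ be the largest SOS rank that occurs, and write $\MSR_k(n)$ when all $n_i=n$. This is the Pythagoras number of the Segre variety $\mathbb P^{n_1-1}\times\dots\times\mathbb P^{n_k-1}$. For $k=2$ it is the biquadratic SOS rank $\BSR(m,n)$.

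The bounds of Choi, Lam and Reznick \cite{CLR95} give
\begin{equation}\label{e:clr}
D/N\ \le\ \MSR(\vn)\ \le\ \sqrt{2D}.
\end{equation}
The upper bound is also the Barvinok--Pataki bound of semidefinite programming \cite{Ba95,Pa98}. The lower bound is a dimension count, whose refined form gains at most a factor of two. The ratio of the two sides of \eqref{e:clr} is at least $(4/3)^{k/2}$. For ordinary forms of large degree, Scheiderer \cite{Sc17} showed that the analogous upper bound has the right order of magnitude, assuming a conjecture of Iarrobino and Kanev when there are more than three variables. His method of prescribing real zeros was developed into the theory of quadratic persistence in \cite{BSSV22}.

For $k=2$ there is a combinatorial approach. Cui, Qi and Xu \cite{CQX26} proved $\BSR(m,n)\ge z(m,n)$, where $z(m,n)$ is the Zarankiewicz number. Qi, Cui and Xu \cite{QCX26} then added \emph{2-edges}, which are disjoint pairs of cells standing for squares of binomials, and obtained the stronger bound $\BSR(m,n)\ge z_A(m,n)$. Later papers allowed 3-edges \cite{QCX26b}, or replaced the forbidden configurations by irreducibility itself \cite{LQ26,QC26}. When both dimensions grow, Lebedev \cite{Le26a,Le26b} showed that $z_A(m,n)\sim mn/3$ and that irreducible systems of 1-edges and 2-edges reach $(1/2+o(1))mn$. Disjoint edges cannot do better, so they stay below the upper bound $(1/\sqrt2+o(1))mn$. Further results on $\BSR$ can be found in \cite{BDZ26}.

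At the end of \cite{QCX26}, Qi, Cui and Xu suggest that their construction may have a version for multilinear forms and $k$-uniform hypergraphs. How much of the SOS rank would such a version capture? Which side of \eqref{e:clr} is correct? We know of no earlier work that decides this for any $k\ge3$. Our main theorem says that the upper bound is correct, including its constant.

\begin{Thm}\label{t:main}
Let $k\ge3$ and $n\ge2$. As $n+k\to\infty$,
\[
\MSR_k(n)=(1+o(1))\sqrt{2D}=(\sqrt2+o(1))\binom{n+1}{2}^{k/2}.
\]
\end{Thm}

In contrast with the biquadratic case, disjoint edges can reach this bound. They do so for fixed odd $k\ge3$ as the dimensions grow (Theorem~\ref{t:odd}), and for $k\to\infty$ with $n\le k^2$ (Theorem~\ref{t:large}). For fixed even $k$ we use generic forms, and we do not know whether disjoint edges suffice.

\begin{example}
For triquadratic forms, $\MSR_3(n)\sim n^3/2$, and squares of binomials with disjoint supports attain this asymptotically. For $n=2$, dehomogenization turns multilinear forms into multiaffine polynomials in $k$ variables. Here \eqref{e:clr} leaves the range from $1.5^k$ to $\sqrt2\cdot3^{k/2}$, and the maximum SOS rank is $(\sqrt2+o(1))3^{k/2}$.
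\end{example}

Section~2 defines augmented hypergraphs and gives a test for irreducibility. Section~3 contains the explicit construction for odd orders and shows that its edge size is the least possible. Section~4 treats large orders. Section~5 treats large dimensions and completes the proof of Theorem~\ref{t:main}. Section~6 lists some open problems.

\section{Augmented Hypergraphs and Their Zarankiewicz Numbers}

The cells are the possible edges of a $k$-partite $k$-uniform hypergraph with parts $[n_1],\dots,[n_k]$.

\begin{Def}
A \textbf{$t$-edge} is a set $e$ of $t\ge1$ cells, and we put $f_e=\sum_{\va\in e}\vx^{\va}$. An \textbf{augmented hypergraph} $G$ is a family of pairwise disjoint edges of any sizes. A cell is \textbf{occupied} if it lies in an edge. We call $G$ \textbf{irreducible} if
\[
P_G=\sum_{e\in G}f_e^2
\]
has SOS rank $|G|$. The \textbf{augmented Zarankiewicz number} $z^*(\vn)$ is the largest $|G|$ with $G$ irreducible. We write $z^{(t)}(\vn)$ for the maximum when every edge has at most $t$ cells.
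\end{Def}

Disjointness is the simplicity condition (S) of \cite{QCX26}. As in \cite{QC26}, we ask for irreducibility and do not require a maximum family of 1-edges. For $k=2$ and $t=2$, the forms $P_G$ are the doubly simple forms.

A monomial $\vx^{\va}\vx^{\vb}$ is called a \textbf{box}, so there are $D$ boxes. Its \textbf{diagonals} are the pairs $\{\va',\vb'\}$ with $\vx^{\va'}\vx^{\vb'}=\vx^{\va}\vx^{\vb}$, and their members are its \textbf{corners}. The diagonals arise by exchanging some coordinates of $\va$ and $\vb$. Different diagonals of a box are disjoint.

Two distinct occupied cells are \textbf{linked} if every other diagonal of their box contains an unoccupied cell. For the halves of a 2-edge with $k=2$, this says that Condition~2 of \cite[Definition~2.1]{QCX26} does not occur. Two cells are \textbf{adjacent} if they differ in exactly one coordinate. Adjacent occupied cells are always linked, since their box has only one diagonal.

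Forms $f_1,\dots,f_r$ are \textbf{quadratically independent} if no nonzero symmetric matrix $Q$ satisfies $\sum Q_{pq}f_pf_q=0$. Part (a) below is the argument of \cite{CLR95}. Part (b) follows the vector method of \cite{QCX26}; see also \cite[Section~5]{Le26b}.

\begin{Thm}\label{t:test}
{\rm(a)} If $\sum_{p=1}^rf_p^2$ is irreducible, then $f_1,\dots,f_r$ are quadratically independent. Hence
\begin{equation}\label{e:chain}
\sqrt{2D}\ \ge\ \MSR(\vn)\ \ge\ z^*(\vn)\ \ge\ z^{(t)}(\vn).
\end{equation}
{\rm(b)} Suppose that each edge of $G$ is connected by linked pairs of its own cells, and that the forms $f_e$, $e\in G$, are quadratically independent. Then $G$ is irreducible.
\end{Thm}

\begin{proof}
(a) Suppose that $Q\ne0$ is a relation. Scale it so that an eigenvalue of largest absolute value is $-1$. Then $\mathrm{Id}+Q$ is positive semidefinite and singular, and factoring it gives a shorter representation. Thus no relation exists, and $\binom{r+1}{2}\le D$.

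(b) Let $P_G=\sum_{p=1}^rg_p^2$, and let $v_{\va}\in\R^r$ list the coefficients of $\vx^{\va}$ in $g_1,\dots,g_r$. The coefficient of $(\vx^{\va})^2$ shows that $\|v_{\va}\|$ is $1$ for occupied cells and $0$ for the others. If $\va,\vb$ are linked and lie in one edge, the coefficient of $\vx^{\va}\vx^{\vb}$ gives $v_{\va}\cdot v_{\vb}=1$, so $v_{\va}=v_{\vb}$. All cells of an edge $e$ therefore carry one vector $v_e$, and
\[
\sum_{e,e'}(v_e\cdot v_{e'}-\delta_{ee'})f_ef_{e'}=0 .
\]
By quadratic independence the $v_e$ are orthonormal. Hence $r\ge|G|$.
\end{proof}

\noindent\textbf{Remark.} By Theorem~\ref{t:test}, a family of 1-edges is irreducible exactly when no box has two fully occupied diagonals. So $z^{(1)}(m,n)=z(m,n)$. In higher order, 1-edges give very little. We have $z^{(1)}(n,n,n)\le z(n^2,n)=O(n^2)$. For $n=2$ these families are the Sidon sets in $\{0,1\}^k$, which have at most $2^{(0.5753+o(1))k}$ elements \cite{CLZ01}.

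\section{The Odd Order Case}

For fixed $k$ and $\min n_i\to\infty$, we have $\sqrt{2D}\sim2^{-(k-1)/2}N$. When $k$ is odd, we reach this value by covering almost all cells with edges of size $2^{(k-1)/2}$.

\begin{Thm}\label{t:odd}
Fix an odd $k\ge3$ and put $t=2^{(k-1)/2}$. As $\min n_i\to\infty$,
\[
z^{(t)}(\vn)\sim z^*(\vn)\sim\MSR(\vn)\sim N/t .
\]
\end{Thm}

\begin{proof}
By \eqref{e:chain} it suffices to bound $z^{(t)}$ from below. Write $k=2\ell+1$.

\noindent\textbf{Step 1. The construction.}
Fix $M\ge3$ and let
\[
X=\{0,1\}\times[M^2+M]^2\times[M],\qquad Y=[M+1]\times[M].
\]
The last entry of an element of $X$ or $Y$ is its \emph{tag}. A \emph{seed} is a tuple $\sigma=(i,j,b,c,s_1,s_2,s_3)$ with $i,j\in[M^2]$, $b,c\in[M]$ and distinct $s_1,s_2,s_3\in[M]$. It defines two triples in $X\times Y\times Y$:
\[
\begin{aligned}
\sigma(0)&=\bigl((0,i,j,s_1),\ (b,s_2),\ (c,s_3)\bigr),\\
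\sigma(1)&=\bigl((1,i+b,j+c,s_2),\ (b+1,s_3),\ (c+1,s_1)\bigr).
\end{aligned}
\]
The triple $\sigma(p)$ determines both $p$ and $\sigma$. The number of seeds is $\frac12\theta_M|X||Y|^2$, where
\[
\theta_M=\frac{M^2(M-1)(M-2)}{(M+1)^4}.
\]

Embed $X^\ell\times[m_1]$ in $[n_1]$, and $Y\times[m_i]$ in $[n_i]$ for $i\ge2$, with each $m_i$ as large as possible. A cell of this subgrid is a list $(T_1,\dots,T_\ell;\alpha)$ with $\alpha\in\prod_i[m_i]$. Here the triple $T_\nu$ consists of the $\nu$th $X$-component of coordinate $1$ and the $Y$-components of coordinates $2\nu$ and $2\nu+1$. For all seeds $\sigma_1,\dots,\sigma_\ell$ and all $\alpha$, let $G$ contain the edge
\[
\bigl\{(\sigma_1(p_1),\dots,\sigma_\ell(p_\ell);\alpha):\ p_1,\dots,p_\ell\in\{0,1\}\bigr\}.
\]
These $t$-edges are disjoint, and $|G|=(\theta_M^\ell+o(1))N/t$. Since $\theta_M\to1$ as $M\to\infty$, it remains to apply Theorem~\ref{t:test}(b).

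\noindent\textbf{Step 2. Linked cells.}
Take two cells of an edge whose parameters differ only in $p_\nu$. They differ exactly in coordinates $1$, $2\nu$ and $2\nu+1$. Any other corner of their box takes some, but not all, of these three coordinates from the cell with $p_\nu=1$. So there is a position $h$ modulo $3$ such that its $\nu$th triple takes component $h$ from $\sigma_\nu(1)$ and component $h+1$ from $\sigma_\nu(0)$. Both components have tag $s_{h+1}$, so this corner is unoccupied. The two cells are therefore linked, and such pairs connect the edge.

\noindent\textbf{Step 3. A weight on monomials.}
Let $\vx_1'$ be a new copy of $\vx_1$. For each ordered pair of edges put
\[
F_{e,e'}=f_e(\vx_1,\vx_2,\dots,\vx_k)\,f_{e'}(\vx_1',\vx_2,\dots,\vx_k).
\]
If $Q$ is symmetric and $\sum Q_{ee'}f_ef_{e'}=0$, then $\sum Q_{ee'}F_{e,e'}$ is a symmetric bilinear form in $\vx_1,\vx_1'$ that vanishes for $\vx_1=\vx_1'$. It is then zero. So it suffices to show that the $F_{e,e'}$ are linearly independent.

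For triples
\[
T=\bigl((p,\xi,*,*),(\beta,*),(\gamma,*)\bigr),\qquad
T'=\bigl((p',*,\xi',*),(\beta',*),(\gamma',*)\bigr),
\]
define
\[
\phi(T,T')=2\xi+2\xi'-p(\beta+\beta')-p'(\gamma+\gamma')+(p+p')^2+\kappa_{pp'},
\]
where $\kappa_{00}=\kappa_{11}=0$, $\kappa_{10}=\frac13$ and $\kappa_{01}=\frac23$. Give an ordered pair of cells the weight $\sum_\nu\phi(T_\nu,T'_\nu)$. This weight is unchanged when the two cells exchange any of the coordinates $2,\dots,k$. It is therefore a function of the corresponding monomial in $\vx_1,\vx_1',\vx_2,\dots,\vx_k$.

\noindent\textbf{Step 4. Leading monomials.}
For seeds $\sigma,\sigma'$ put $u=b-b'$ and $v=c'-c$. Substitution gives
\[
\phi(\sigma(p),\sigma'(p'))=2i+2j'+pu+p'v+\kappa_{pp'},
\]
together with $\beta-\beta'=u+p-p'$ and $\gamma'-\gamma=v+p'-p$. As $u$ and $v$ are integers, a maximizing pair $(p,p')$ has the following properties.
\begin{center}
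\begin{tabular}{cccc}
\toprule
$(p,p')$ & $\phi-2i-2j'$ & maximality implies & and hence\\
\midrule
$(0,0)$ & $0$ & $u\le-1,\ v\le-1$ & $\beta<\beta',\ \gamma'<\gamma$\\
$(1,0)$ & $u+\frac13$ & $u\ge0,\ v\le0$ & $\beta>\beta',\ \gamma'<\gamma$\\
$(0,1)$ & $v+\frac23$ & $u\le0,\ v\ge0$ & $\beta<\beta',\ \gamma'>\gamma$\\
$(1,1)$ & $u+v$ & $u\ge1,\ v\ge1$ & $\beta>\beta',\ \gamma'>\gamma$\\
\bottomrule
\end{tabular}
\end{center}
By the fractional parts, only $(0,0)$ and $(1,1)$ can tie, and the table shows that they are not both maximal. So the maximizer is unique, and $F_{e,e'}$ has a unique monomial of largest weight. Call it the leading monomial.

The leading monomial determines $(e,e')$. Its variables from $\vx_1$ and $\vx_1'$ give the first coordinates of the two cells, and so all $p_\nu$ and $p'_\nu$. Its two indices in coordinate $2\nu$ have different $\beta$-values, and the larger one belongs to the first cell exactly when $p_\nu=1$. In the same way $p_\nu'$ assigns the two indices in coordinate $2\nu+1$. We recover both cells, and hence both edges.

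In a nontrivial linear combination of the $F_{e,e'}$, take a term whose leading monomial has the largest weight. If that monomial occurred in another term, it would lead that term too, which is impossible. So the combination is nonzero.
\end{proof}

\noindent\textbf{Remark.} The cyclic shift of the tags is a three-coordinate version of Lebedev's pairing of transposed blocks across an empty diagonal \cite{Le26a}.

\medskip
Smaller edges do not suffice.

\begin{Thm}\label{t:small}
Fix $k\ge3$ and $t<2^{(k-1)/2}$. Then $\limsup z^{(t)}(\vn)/\sqrt{2D}<1$ as $\min n_i\to\infty$.
\end{Thm}

\begin{proof}
Let $G$ be irreducible with edges of size at most $t$. By \eqref{e:chain}, the proportion $\delta$ of unoccupied cells is at least $1-2^{-(k-1)/2}t-o(1)$. Choose two cells independently and uniformly. Applying the Cauchy--Schwarz inequality once in each coordinate, as in the box theorem of Erd\H os \cite{Er64}, shows that all corners of their box are unoccupied with probability at least $\delta^{2^k}$. A box comes from at most $2^k$ ordered pairs, and $D\sim N^2/2^k$. So at least $(\delta^{2^k}-o(1))D$ boxes occur in no product $f_ef_{e'}$. Theorem~\ref{t:test}(a) gives $|G|^2\le2(1-\delta^{2^k}+o(1))D$.
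\end{proof}

\section{The Large Order Case}

In this section all $n_i$ equal $n$, and $d=\binom{n+1}{2}$, so that $D=d^k$. A set of cells is \emph{connected} if it is connected under adjacency.

\begin{Thm}\label{t:large}
As $k\to\infty$, uniformly for $2\le n\le k^2$,
\[
z^*(n,\dots,n)\sim\MSR_k(n)\sim\sqrt{2D}.
\]
\end{Thm}

We split the coordinates into three parts. The largest part makes the equations for a quadratic relation block triangular. A second part, filled at random, makes the diagonal blocks injective. The third part provides room to connect the edges. For this last task we use the following form of the Bene\v s network \cite{Be65}.

\begin{Lem}\label{l:route}
Let $Y=[n]^m$ and $H=[n]^g\times[n]$, where $m\ge1$ and $n^g\ge4m-1$. Let $o=(1,\dots,1)\in H$. For disjoint nonempty sets $Y_1,\dots,Y_r\subseteq Y$, there are disjoint connected sets $T_1,\dots,T_r\subseteq H\times Y$ with $\{o\}\times Y_i\subseteq T_i$.
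\end{Lem}

\begin{proof}
Every permutation of $Y$ is a product of $2m-1$ permutations that change only coordinate $1,2,\dots,m,\dots,2,1$, respectively. Indeed, the moves between the lines in direction $1$ form an $n$-regular bipartite multigraph, which has a proper edge colouring with $n$ colours. Change the first coordinate of each point to the colour of its move, apply induction within each slice, and then correct the first coordinate.

Every cube $[n]^m$ has a Hamiltonian path starting at $(1,\dots,1)$. Choose a permutation of $Y$ that sends each $Y_i$ to an interval of such a path, and factor it as above. Number the cells of $[n]^g$ along a Hamiltonian path by $0,1,2,\dots$, so that $o=(0,1)$.

Start a token at each cell $(0,1,y)$. Suppose that the $\nu$th factor changes coordinate $c$ and sends the current point $y$ of a token to $y'$. Move that token through
\[
(2\nu-2,1,y),\ (2\nu-2,y_c,y),\ (2\nu-1,y_c,y),\ (2\nu-1,y_c,y'),\ (2\nu,y_c,y'),\ (2\nu,1,y').
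\]
Consecutive cells are equal or adjacent. When the first entry is even, the point of $Y$ identifies the token. When it is odd, the second entry and the coordinates other than $c$ identify it. So the routes are disjoint. Let $T_i$ be the union of the routes that start in $\{o\}\times Y_i$. Their endpoints form a path, so $T_i$ is connected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:large}]
Fix $0<\varepsilon<1$ and let $k$ be large. All estimates are uniform in $2\le n\le k^2$.

\noindent\textbf{Step 1. Parameters.}
Put $\eta=k^{-2}$, $g=\lceil\log_2(4k)\rceil$ and $I=[n]^{2g+1}$. Let $j$ be least such that
\[
|I|^2(5/6)^j\le\eta
\]
and $k-2g-1-j$ is even, say equal to $2h$. Put
\[
J=[n]^j,\qquad Z=[n]^h\times[n]^h,\qquad \rho=k^4|I|^4|J|^8 .
\]
The set of cells is $I\times J\times Z$. We have $j=O(\log^2k)$, $h\sim k/2$ and $\rho=\exp(O(\log^3k))$.

Let $H\subseteq I$ consist of the cells whose first $g$ coordinates are $1$, and let $o=(1,\dots,1)\in H$. Call a box of $I$ \emph{clean} if it has no corner in $H$. There are $B_0=d^{2g+1}\bigl(1-(\frac2{n+1})^g\bigr)$ clean boxes. Put $B=B_0d^j$. Then
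\begin{equation}\label{e:B}
Bd^{2h}=(1-o(1))D,\qquad B\le|I|^2|J|^2\le\eta^2\rho .
\end{equation}

\noindent\textbf{Step 2. Patterns.}
For $\pi\in I\setminus H$ let
\[
S_\pi=\{(\pi_1,\dots,\pi_i,1,\dots,1):1\le i\le2g+1\}\setminus\{o\}.
\]
This set is connected, avoids $H$, and contains a neighbour of $o$. Its largest element in the coordinatewise order is $\pi$. So the forms $f_{S_\pi}$ span the same space as the monomials $\vx^\pi$ with $\pi\notin H$. Let $c_{\pi\pi'}\in\R^{B_0}$ list the coefficients of the clean boxes in $f_{S_\pi}f_{S_{\pi'}}$. It follows that these vectors span $\R^{B_0}$.

A \emph{pattern} is a map $\omega:J\to[\rho]\times(I\setminus H)$, written $s\mapsto(\ell(s),\pi(s))$. It defines $\rho$ forms on $I\times J$:
\[
u_{\omega,p}=\sum_{s:\ \ell(s)=p}f_{S_{\pi(s)}}\,\vx^s\qquad(p\in[\rho]).
\]
For two patterns define a linear map $A_{\omega,\omega'}:\R^{\rho\times\rho}\to\R^B$. It sends $Q$ to the list of coefficients, in $\sum Q_{pq}u_{\omega,p}u_{\omega',q}$, of the boxes whose $I$-part is clean.

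Identify a box $\tau$ of $J$ with the set of ordered pairs $(s,s')$ such that $\vx^s\vx^{s'}=\tau$. The $\tau$-block of $A_{\omega,\omega'}(Q)$ is then
\[
\sum_{(s,s')\in\tau}Q_{\ell(s)\ell'(s')}\,c_{\pi(s)\pi'(s')}.
\]
Distinct pairs in $\tau$ differ in both entries. Moreover,
\begin{equation}\label{e:harm}
d^{-j}\sum_\tau\frac1{|\tau|}=\Bigl(\frac{n+3}{2n+2}\Bigr)^j\le(5/6)^j .
\end{equation}

\noindent\textbf{Step 3. One random pair of patterns.}
Let $K\subseteq\R^{\rho\times\rho}$ be a subspace of dimension $\delta\rho^2>0$. We claim that independent uniform patterns satisfy
\begin{equation}\label{e:gain}
\E\rank(A_{\omega,\omega'}|_K)\ \ge\ \frac{B\delta}{(1+\eta)(\delta+2\eta)} .
\end{equation}

An invertible linear change of $\R^{B_0}$ does not affect the rank. So in this step we may assume $\E\,c_{\pi\pi'}c_{\pi\pi'}^{\top}=\mathrm{Id}$ for uniform $(\pi,\pi')$. Each pair has probability at least $|I|^{-2}$, so $\|c_{\pi\pi'}\|\le|I|$.

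Let $\Pi$ be the orthogonal projection onto $K$, as a matrix indexed by $[\rho]^2$. For $\zeta=(s,s')$ write $\ell_\zeta=(\ell(s),\ell'(s'))$ and $c_\zeta=c_{\pi(s)\pi'(s')}$. The rank in \eqref{e:gain} is that of the positive semidefinite matrix $\Gamma$ with blocks
\[
\Gamma_{\tau\tau'}=\frac1{\sqrt{|\tau||\tau'|}}\sum_{\zeta\in\tau,\ \zeta'\in\tau'}\Pi(\ell_\zeta,\ell_{\zeta'})\,c_\zeta c_{\zeta'}^{\top}.
\]
Write $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_0$ collects the terms with $\zeta=\zeta'$. All matrix norms below are Frobenius norms.

The matrix $\Gamma_0$ is block diagonal. Its $\tau$-block is an average of $|\tau|$ independent matrices with mean $\delta\,\mathrm{Id}$. The diagonal entries of $\Pi$ lie in $[0,1]$, so each of these matrices has expected squared norm at most $\delta|I|^2B_0$. By \eqref{e:harm},
\[
\E\tr\Gamma_0=B\delta,\qquad \E\|\Gamma_0\|^2\le B\delta^2+B\delta\eta .
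\]

If $\zeta\ne\zeta'$, then $(\ell_\zeta,\ell_{\zeta'})$ takes each value with probability at most $\rho^{-3}$. Hence $\E\,\Pi(\ell_\zeta,\ell_{\zeta'})^2\le\rho^{-3}\|\Pi\|^2=\delta/\rho$. There are at most $|J|^4$ such terms, so the triangle inequality gives
\[
\E\|\Gamma_1\|^2\le|J|^8|I|^4\delta/\rho=\eta^2\delta .
\]
For distinct $\zeta,\zeta'$ in one box, the data at $\zeta$ and $\zeta'$ are independent and identically distributed. The expected trace of that term is $|\tau|^{-1}\rho^{-4}\|\Pi{\bf1}\|^2\|\E c_\zeta\|^2\ge0$, where ${\bf1}$ is the all-ones vector. Thus $\E\tr\Gamma\ge B\delta$, while
\[
\E\|\Gamma\|^2\le(1+\eta)\E\|\Gamma_0\|^2+(1+\eta^{-1})\E\|\Gamma_1\|^2\le(1+\eta)B\delta(\delta+2\eta).
\]
Since $\tr\Gamma\le\sqrt{\rank\Gamma}\,\|\Gamma\|$, we have $(\E\tr\Gamma)^2\le\E\rank\Gamma\cdot\E\|\Gamma\|^2$. This proves \eqref{e:gain}.

\noindent\textbf{Step 4. Many random pairs of patterns.}
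Let $K_0\subseteq\R^{\rho\times\rho}$ be a subspace, and let $m_0B\ge\dim K_0+\varepsilon\rho^2/2$. Take $m_0$ pairs of patterns, all patterns being independent and uniform. We claim that
\begin{equation}\label{e:kill}
\Pr\bigl(\text{the $m_0$ maps annihilate a common nonzero }Q\in K_0\bigr)\le\rho^2e^{2-\varepsilon k^2/4}.
\end{equation}

Put $\lambda=2\eta\rho^2$ and $\Psi(\kappa)=\kappa e^{\kappa/\lambda}$. Expose the pairs one at a time. Suppose that the common kernel in $K_0$ has dimension $\kappa>0$, and that the next map lowers it by $X$. By \eqref{e:B}, $X\le B\le\eta\lambda$. Therefore
\[
\frac{\Psi(\kappa-X)}{\Psi(\kappa)}\le\Bigl(1-\frac X\kappa\Bigr)\Bigl(1-(1-\eta)\frac X\lambda\Bigr)\le1-(1-\eta)X\Bigl(\frac1\kappa+\frac1\lambda\Bigr).
\]
By \eqref{e:gain}, $\E X\ge B\kappa/((1+\eta)(\kappa+\lambda))$. So each step multiplies the expectation of $\Psi$ by at most $\exp(-(1-2\eta)B/\lambda)$. After $m_0$ steps that expectation is at most
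\[
\rho^2\exp\Bigl(\frac{\dim K_0-(1-2\eta)m_0B}{\lambda}\Bigr)\le\rho^2e^{2-\varepsilon k^2/4}.
\]
As $\Psi(\kappa)\ge1$ for $\kappa\ge1$, this proves \eqref{e:kill}.

\noindent\textbf{Step 5. Levels in $Z$.}
Each box of $Z$ has exactly one diagonal of the form $z\ge z'$ in the coordinatewise order. These are the standard monomials of \cite{Hi87}. We attach levels to cells so that, for most boxes, this diagonal has the largest sum of levels.

For a tuple $y$ with entries in $[n]$ put $\wt(y)=\sum_i(y_i-\frac{n+1}2)$. Let $\theta=h(n-1)/6$. Call $z=(z^{(1)},z^{(2)})\in Z$ \emph{high} if $\wt(z)\ge\theta$, and \emph{low} if $\wt(z)\le-\theta$. Define
\[
\lev(z)=\wt(z^{(1)})\ \text{ for high }z,\qquad \lev(z)=-\wt(z^{(2)})\ \text{ for low }z .
\]
Put $\Delta=(26d/27)^h$. A pair $z\ge z'$ is \emph{good} if
\begin{itemize}
\item $z$ is high, $z'$ is low, and $|\wt(z)+\wt(z')|<2\theta$;
\item at most $\Delta$ cells lie below $z$, and at most $\Delta$ cells lie above $z'$.
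\end{itemize}

Let $(z,z')$ be good, and let $\{y,y'\}$ be another diagonal of its box in which each cell is high or low. We claim that
\begin{equation}\label{e:level}
\lev(y)+\lev(y')<\lev(z)+\lev(z').
\end{equation}
Since $\wt(y)+\wt(y')=\wt(z)+\wt(z')$, one cell is high and the other is low. Say that $y$ is high. Both lie between $z'$ and $z$, so $\lev(y)\le\lev(z)$ and $\lev(y')\le\lev(z')$. Equality in both would make $y$ agree with $z$ on the first half, and $y'$ agree with $z'$ on the second half. Then $(y,y')=(z,z')$. This proves \eqref{e:level}.

Now choose one of the $d^{2h}$ pairs $z\ge z'$ uniformly. The coordinate pairs $(z_i,z_i')$ are independent, and $\E z_i=(2n+1)/3$. The reflection $a\mapsto n+1-a$ exchanges the roles of $z$ and $z'$. Thus $\E\wt(z)=2\theta=-\E\wt(z')$. By Hoeffding's inequality, the first condition for goodness fails with probability $e^{-\Omega(h)}$. The number of cells below $z$ is $\prod_iz_i$, and its mean is
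\[
\Bigl(\frac{2n+1}3\Bigr)^{2h}\le\Bigl(\frac{25d}{27}\Bigr)^h.
\]
By Markov's inequality and reflection, the second condition fails with probability at most $2(25/26)^h$.

The variables $\wt(z^{(1)})$ and $-\wt(z'^{(2)})$ depend on different halves. So they are independent, and they have a common distribution $(p_w)$ on at most $k^3$ values. Let $W=\{w:p_w\ge k^{-4}\}$. Then $\sum_{w\in W}p_w\ge1-1/k$. Uniformly for $w,w'\in W$, the number of good pairs with levels $(w,w')$ is
\begin{equation}\label{e:good}
(1-o(1))\,p_wp_{w'}d^{2h}.
\end{equation}
These pairs form a bipartite graph of maximum degree at most $\Delta$.

\noindent\textbf{Step 6. Clusters.}
Put
\[
m=\Bigl\lceil\Bigl(\frac12+\varepsilon\Bigr)\frac{\rho^2}B\Bigr\rceil,\qquad R=\frac{d^h}{\sqrt{(1+\varepsilon)m}},\qquad R_w=\lfloor p_wR\rfloor\quad(w\in W).
\]
Then $k^4\le m\le e^{o(k)}$. Consequently $\Delta/R_w=o(1)$ and $\sum_wR_w=(1-o(1))R$.

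Call a high or low cell \emph{active} if its level lies in $W$. Create $R_w$ \emph{clusters} of level $w$, and put each active cell independently into a uniformly chosen cluster of its level. For clusters $E,F$, possibly equal, let $\nu=\nu(E,F)$ be the largest number of disjoint good pairs $(z,z')$ with $z\in E$ and $z'\in F$.

Let $E,F$ have levels $w,w'$. A good pair with these levels falls in $E\times F$ with probability $1/(R_wR_{w'})$. Given this, it meets another good pair in $E\times F$ with probability at most $\Delta/R_w+\Delta/R_{w'}$. By \eqref{e:good},
\[
\E\nu\ge(1-o(1))d^{2h}/R^2\ge(1+\varepsilon/2)m .
\]

We use an inequality of McDiarmid and Reed \cite{MR06}. Let $\nu\ge0$ be a function of independent variables, and let $\nu_i$ be its infimum over the $i$th variable. If $\nu-\nu_i\le1$ for all $i$ and $\sum_i(\nu-\nu_i)\le2\nu$, then
\[
\Pr(\nu\le\E\nu-x)\le\exp\bigl(-x^2/(4\E\nu+2x/3)\bigr)\qquad(x>0).
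\]
Our matching number satisfies both hypotheses. Deleting a cell lowers it by at most one, and can lower it only if the cell is among the $2\nu$ cells of a fixed maximum matching. Taking $x=\E\nu-m\ge\varepsilon\,\E\nu/3$ gives $\Pr(\nu<m)\le\exp(-\varepsilon^2m/45)$.

There are at most $R^2\le\exp(O(k\log k))$ pairs of clusters. So we can fix the clusters in such a way that every ordered pair $(E,F)$ has a set $\mathcal M(E,F)$ of $m$ disjoint good pairs in $E\times F$.

\noindent\textbf{Step 7. The hypergraph.}
Give each active cell $z$ an independent uniform pattern $\omega_z=(\ell_z,\pi_z)$. Let $\mathcal N(E,F)\subseteq E\times F$ be $\mathcal M(E,E)$ if $E=F$. Otherwise let it consist of $\mathcal M(E,F)$ and the reversed pairs of $\mathcal M(F,E)$. In both cases its pairs are disjoint.

For $E\ne F$ apply \eqref{e:kill} with $K_0=\R^{\rho\times\rho}$ and $m_0=2m$. For $E=F$ apply it with $K_0$ the symmetric matrices and $m_0=m$. By a union bound, we can fix the patterns so that the following holds for all $E,F$.
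\begin{itemize}
\item[$(*)$] If $A_{\omega_z,\omega_{z'}}(Q)=0$ for all $(z,z')\in\mathcal N(E,F)$, and $Q$ is symmetric in case $E=F$, then $Q=0$.
\end{itemize}

For a cluster $E$ and $p\in[\rho]$ let $Y_{E,p}=\{(s,z)\in J\times E:\ell_z(s)=p\}$. These sets are disjoint. They are nonempty, by $(*)$ for $E=F$ and the matrix unit at $(p,p)$. Lemma~\ref{l:route} gives disjoint connected sets $T_{E,p}\subseteq H\times J\times Z$ containing $\{o\}\times Y_{E,p}$. Let $G$ have the edges
\[
e(E,p)=T_{E,p}\ \cup\bigcup_{(s,z)\in Y_{E,p}}S_{\pi_z(s)}\times\{(s,z)\}.
\]
They are disjoint and connected, and
\begin{equation}\label{e:form}
f_{e(E,p)}=\sum_{z\in E}u_{\omega_z,p}\,\vx^z+(\text{monomials of cells in }H\times J\times Z).
\end{equation}

\noindent\textbf{Step 8. Irreducibility and the count.}
Suppose that a nonzero symmetric matrix, with $\rho\times\rho$ blocks $Q^{EF}$, satisfies
\[
\sum_{E,F}\sum_{p,q}Q^{EF}_{pq}f_{e(E,p)}f_{e(F,q)}=0 .
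\]
Choose a nonzero block $Q^{EF}$ for which the sum of the levels of $E$ and $F$ is least. For $(z,z')\in\mathcal N(E,F)$, consider the coefficients of the boxes with clean $I$-part and with $Z$-part $\vx^z\vx^{z'}$.

The last term of \eqref{e:form} contributes nothing to these boxes. By \eqref{e:level}, any other diagonal of $\vx^z\vx^{z'}$ with two active cells has a smaller sum of levels, so its block is zero. What remains is $2A_{\omega_z,\omega_{z'}}(Q^{EF})=0$. Now $(*)$ gives $Q^{EF}=0$, a contradiction.

By Theorem~\ref{t:test}(b), $G$ is irreducible. By \eqref{e:B},
\[
|G|=\rho\sum_wR_w=(1-o(1))\frac{\rho\,d^h}{\sqrt{(1+\varepsilon)m}}=(1-o(1))\sqrt{\frac{2D}{(1+\varepsilon)(1+2\varepsilon)}} .
\]
Since $\varepsilon$ is arbitrary, the theorem follows from \eqref{e:chain}.
\end{proof}

\noindent\textbf{Remark.} The span of these forms $f_e$ is defined by $N-|G|$ conditions: a zero coefficient at each unoccupied cell, and equal coefficients along a spanning tree of each edge. Each condition is evaluation at a real point of the Segre variety, and the projection from these points lies on no quadric. So the quadratic persistence satisfies $\mathrm{qp}\le N-|G|$. Together with $N-\mathrm{qp}\le\MSR$ \cite{BSSV22}, this gives $N-\mathrm{qp}\sim\sqrt{2D}$ in the range of Theorem~\ref{t:large}.

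\section{The Large Dimension Case}

We now allow real coefficients. This gives a bound for both parities of $k$, with an error that does not depend on $k$.

\begin{Thm}\label{t:dim}
Let $k\ge3$ and $n=\min n_i\ge6$. Then
\[
1-\frac6n\ \le\ \frac{\MSR(\vn)}{2^{-(k-1)/2}N}\ \le\ \prod_{i=1}^k\Bigl(1+\frac1{n_i}\Bigr)^{1/2}.
\]
\end{Thm}

The main tool is an incidence count of the kind used by Schofield for general representations of quivers \cite{Sc92}.

\begin{Lem}\label{l:pack}
Let $q\ge4$ be even and $q\rho^2\le r^2$. For general $\rho$-dimensional subspaces $U_1,U_1',\dots,U_{q/2},U'_{q/2}$ of $\C^r$, the multiplication map $\bigoplus_iU_i\otimes U_i'\to\Sym^2\C^r$ is injective.
\end{Lem}

\begin{proof}
Let $\Omega$ be the product of the $q$ Grassmannians. Let $\mathcal I$ be the variety of pairs consisting of a point of $\Omega$ and a symmetric bilinear form $\varphi$ with $\varphi(U_i,U_i')=0$ for all $i$.

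The forms $\varphi$ whose radical $W$ has dimension $w$ have codimension $\binom{w+1}2$. Fix one. The subspaces $U$ with $\dim(U\cap W)=t$ have codimension $t(r-\rho-w+t)$, if there are any. For such $U$, the condition $\varphi(U,U')=0$ has codimension $\rho(\rho-t)$ in $U'$. The sum of these two codimensions is $\rho^2-t(w-r+2\rho-t)$.

Since $q\ge4$ and $w\le r$,
\[
w-r+2\rho\le w-r\bigl(1-2/\sqrt q\bigr)\le2w/\sqrt q .
\]
So each of the $q/2$ pairs imposes codimension at least $\rho^2-w^2/q$. As $w^2/2\le\binom{w+1}2$, we obtain
\[
\dim\mathcal I\le\dim\Omega+\binom{r+1}2-\frac{q\rho^2}2 .
\]
The fibre of $\mathcal I$ over a point of $\Omega$ is the annihilator of the image of the multiplication map. For a general point that image therefore has dimension at least $q\rho^2/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dim}]
The upper bound is \eqref{e:chain}. For the lower bound we construct faces of the SOS cone on which Gram matrices are unique, as in \cite{Sc17,BSSV22}.

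\noindent\textbf{Step 1. Rigid subspaces.}
Call a space $U$ of multilinear forms \emph{rigid} if
\begin{itemize}
\item[(R1)] multiplication is injective on $\Sym^2U$;
\item[(R2)] whenever $\sum g_p^2$, with $g_p$ multilinear, equals a sum of squares of elements of $U$, all $g_p$ lie in $U$.
\end{itemize}
For rigid $U$, every identity as in (R2) already holds in $\Sym^2U$, that is, between quadratic forms on $U^*$. It follows that every subspace of $U$ is rigid. It also follows that the sum of the squares of a basis of $U$ has SOS rank $\dim U$.

\noindent\textbf{Step 2. Adding groups of variables.}
Let $U$ be rigid of dimension $r$. Add $s\ge2$ new groups of variables $\vy$, of sizes $m_1,\dots,m_s$. Put $q=2^s$ and $\rho=\lfloor r/\sqrt q\rfloor$. For each cell $\gamma$ of the new groups choose a $\rho$-dimensional subspace $U_\gamma\subseteq U$.

A box of the new groups that is not a square has at most $q/2$ diagonals $\{\gamma,\gamma'\}$, and they are disjoint. We require, for every such box, that the direct sum of the corresponding spaces $U_\gamma\otimes U_{\gamma'}$ inject into $\Sym^2U$. By Lemma~\ref{l:pack}, these are finitely many nonempty Zariski open conditions. Real subspaces are Zariski dense, so a real choice exists.

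The space $\widetilde U=\bigoplus_\gamma U_\gamma\,\vy^\gamma$ is rigid. For (R1), sort a relation by the monomials in $\vy$, and use the choice just made together with (R1) for $U$. For (R2), write $g_p=\sum_\gamma g_{p,\gamma}\vy^\gamma$. The coefficient of $(\vy^\gamma)^2$ shows that $\sum_pg_{p,\gamma}^2$ is a sum of squares from $U_\gamma$, so $g_{p,\gamma}\in U_\gamma$. Finally,
\[
\dim\widetilde U=\lfloor2^{-s/2}r\rfloor\,m_1\cdots m_s .
\]

\noindent\textbf{Step 3. Iteration.}
The space of all linear forms in $\vx_1$ is rigid. Write $k-1$ as a sum of twos and at most one three, and apply Step~2 with these values of $s$. Rounding at a step with current dimension $r$ retains a proportion at least $1-3/r$. The dimension starts at $n_1\ge n\ge6$ and at least doubles at each step. So the total proportion retained is at least $1-6/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
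Let $n+k\to\infty$. Along the pairs with $n\le k^2$ we have $k\to\infty$, and Theorem~\ref{t:large} applies. Along the pairs with $n>k^2$ we have $n\to\infty$ and $k/n\to0$. Then $\sqrt{2D}\sim2^{-(k-1)/2}N$, and Theorem~\ref{t:dim} applies.
\end{proof}

\section{Conclusion and Open Problems}

For $k\ge3$ groups of $n$ variables, the maximum SOS rank is asymptotic to $\sqrt{2D}$, however $n+k$ tends to infinity. Table~\ref{tab} records which forms attain it. By Theorems~\ref{t:odd}, \ref{t:small} and \ref{t:dim}, the order $k=3$ is the only fixed order $k\ge3$ for which 1-edges and 2-edges are asymptotically extremal.

\begin{table}[htbp]
\centering
\caption{Asymptotic values of $\MSR_k(n)$ and the forms used for the lower bound.}\label{tab}
\medskip
\begin{tabular}{lll}
\toprule
Range & Value & Forms\\
\midrule
$k=3$, $n\to\infty$ & $n^3/2$ & explicit, disjoint 2-edges\\
fixed odd $k\ge3$, $n\to\infty$ & $2^{-(k-1)/2}n^k$ & explicit, disjoint $2^{(k-1)/2}$-edges\\
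$k\to\infty$, $2\le n\le k^2$ & $\sqrt2\binom{n+1}2^{k/2}$ & random, disjoint connected edges\\
$k\ge3$, $n/k\to\infty$ & $2^{-(k-1)/2}n^k$ & generic real coefficients\\
\bottomrule
\end{tabular}
\end{table}

Three questions are left open.
\begin{enumerate}
\item \textbf{Fixed even order.} Is $z^*(\vn)\sim\MSR(\vn)$ for fixed even $k\ge4$ as $\min n_i\to\infty$? By the proof of Theorem~\ref{t:small}, almost all cells would have to be occupied. The average edge size would then tend to the irrational number $2^{(k-1)/2}$, so different sizes would have to be mixed.
\item \textbf{The limited version.} Does Theorem~\ref{t:odd} remain true if the hypergraph must contain $z^{(1)}(\vn)$ 1-edges, as in the limited number of \cite{QCX26}?
\item \textbf{Unequal dimensions.} Is $\MSR(\vn)\sim\sqrt{2D}$ as $k\to\infty$, uniformly over all $n_1,\dots,n_k\ge2$?
\end{enumerate}

\end{document}
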